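# Degree Explosion Is Unavoidable: Tight Round Lower Bounds for Private Computing over Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Information-theoretically private protocols for iterative algorithms stop every few multiplications to reduce the degree of an encoding, so their number of rounds grows with the depth of the computation. We prove that this growth is necessary for every protocol that treats matrices as ring elements. To run $L$ steps of the iteration $S\leftarrow S^2+C$ while exchanging $s$ matrices, such a protocol needs at least $L/(5\log s+10)-2$ rounds. The bound allows unlimited local computation, unlimited randomness and a trusted dealer, and it assumes only statistical privacy against one curious user. It is tight up to a constant factor for $s\ge L^2$. In particular, constant-round evaluation of ring circuits requires exponential communication. The same bound holds for perfectly private algebraic protocols that are symmetric in the matrix indices, a class that includes Lagrange coded training. In this class, $J$ gradient steps on a sufficiently wide quadratic network with one hidden layer require $\Omega(J/\log s)$ rounds.

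***Index Terms*—** Coded computing, degree reduction, round complexity, information-theoretic privacy, collaborative training.

## I. Introduction

Private coded computing hides matrices in a polynomial and lets each user compute on one evaluation [2], [3]. Every squaring doubles the degree of that polynomial, and soon there are too few users to interpolate it. Lu, Basaran, and Güler [1] identify this *degree explosion* as the main obstacle to private neural network training. Their framework, CLOVER, makes each degree reduction cheap. It still performs reductions in every training step, so $J$ steps take $\Omega(J)$ sequential rounds of communication.

One would like to avoid these rounds altogether, and the degree alone does not rule this out. Without privacy, all inputs can be sent to one user in a single round. With privacy, a product of any number of matrices can be computed in a constant number of rounds, because a user can multiply suitably randomized factors locally [6], [9]. Under computational assumptions, every Boolean circuit has an efficient constant-round protocol [5]. Whether deep circuits have efficient constant-round protocols with information-theoretic privacy is a long-standing question [5], [8].

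We answer it negatively for protocols that use a possibly noncommutative ring as a black box, and determine the optimal trade-off between rounds and communication. We make no assumption on how secrets are encoded, or on whether the protocol follows the circuit. Our contributions are as follows.

- We show that a ring circuit with $L$ multiplications can require $\Omega(L/\log s)$ rounds when $s$ ring elements are communicated (Theorem 1). Polynomial encoding with periodic degree reduction attains this bound (Theorem 4).
- For perfect privacy, we extend the bound to arbitrary polynomial operations that commute with relabeling the matrix indices. These include transposes, Hadamard products, traces and determinants (Theorem 2).
- We show that gradient descent on the network of [1] simulates the hard circuit. At large widths, the number of rounds of CLOVER for one hidden layer is therefore optimal in this class, up to a logarithmic factor (Theorem 3).

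## II. Related Work

Constant-round information-theoretic protocols are known for formulas and branching programs [6], [7], [8], and two rounds suffice with an honest majority [10]. Cramer, Fehr, Ishai, and Kushilevitz [9] obtain constant-round protocols over arbitrary black-box rings. On general circuits, the cost of these constructions is exponential in the depth. Theorem 1 shows that this is necessary in the ring setting. Recent work reduces the rounds needed for scalar powers in private training [16], and constructs private simultaneous messages protocols of quasipolynomial size [15].

The closest lower bound is due to Damgård, Nielsen, Polychroniadou, and Raskin [11]. It ties the number of rounds to the depth for *gate-by-gate* protocols, which must produce a sharing of every intermediate value. We remove that requirement and restrict the local operations instead. To our knowledge, no round lower bound growing with the depth was known for ring protocols of unrestricted structure. The bounds of [13], [14] concern the amount of communication. So do those of Applebaum, Avron, and Brzuska [12] for black-box fields. Like [12] and the earlier work of Abelson [17], we study the derivatives of messages.

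Several tools come from other areas. Noncommutativity and symmetry are established routes to circuit lower bounds [18], [19], and our paired indices are inspired by the gadgets of Cai, Fürer, and Immerman [20]. Evaluation on block triangular matrices is standard in noncommutative function theory [21]. We compare the area of a window with its boundary, as in the Garden of Eden theorem [22]. The torus degeneration in the Appendix follows an idea used in [23].

## III. Problem Formulation

### A. Notation and Preliminaries

We write $[N]=\{1,\dots,N\}$, and $M_n(\Lambda)$ for the $n\times n$ matrices over $\Lambda$. The Hadamard product is $\odot$, and $\mathbf 1$ is an all-ones matrix. Logarithms are binary. Eigenvalues are counted with algebraic multiplicity.

### B. Multi-Party Iterative Computing

There are $N\ge2$ users joined by private channels. User $h\in\{1,2\}$ holds $n\times n$ matrices $C_1^{(h)},\dots,C_L^{(h)}$. The task is to compute $S_L$, where

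$$S_0=0,\qquad S_t=S_{t-1}^2+C_t,\qquad C_t=C_t^{(1)}+C_t^{(2)}. \tag{1}$$

Each user also holds any finite number of independent uniformly random matrices. Inputs and random matrices are called *sources*.

A protocol has $R\ge1$ rounds, and each message is an $n\times n$ matrix. The *view* of a user after round $j$ consists of its sources and the messages it received in rounds $1,\dots,j$. A message of round $j$ is a function of the sender's view after round $j-1$. A designated user computes the output from its final view. The *size* $s$ is the largest of $N$, $R$, and the total number of messages. A trusted dealer is simply a user that has no inputs and receives nothing.

**Definition 1.** In a *ring protocol*, each message and the output are obtained from the relevant view by a fixed sequence of additions, multiplications and inversions, with rational constants. The sequence has arbitrary length and does not depend on the ring. The protocol aborts if an inverse does not exist.

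**Definition 2.** Fix an odd prime $p$ and an even $n$. In a *symmetric protocol*, each message and the output are given by a polynomial map $f$ over $\mathbb F_p$ in the entries of the view, of arbitrary degree, such that

$$f(\Pi U_1\Pi^{\mathsf T},\Pi U_2\Pi^{\mathsf T},\dots)=\Pi f(U_1,U_2,\dots)\Pi^{\mathsf T}$$

for every permutation matrix $\Pi$.

Larger or rectangular matrices are treated as lists of $n\times n$ blocks.

### C. Threat Model and Information-Theoretic Privacy

The adversary is a single honest-but-curious user, who is allowed to learn the output. Two input assignments are *compatible* for user $i$ if they agree on that user's inputs and on the output.

A ring protocol is *secure* if, for every sufficiently large $n$, there are infinitely many primes $p$ for which the following hold over $M_n(\mathbb F_p)$. On every input, the output is correct with probability at least $1/2$. On compatible inputs, the final views of each user are within statistical distance $1/2$.

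A symmetric protocol is *secure* if, over $M_n(\Lambda)$ for every finite commutative $\mathbb F_p$-algebra $\Lambda$, it is always correct and compatible inputs give identically distributed views. This is the perfect privacy of [1] against one user, required over every such $\Lambda$. Masking by MDS matrices over $\mathbb F_p$, as in [1]–[4], is unaffected by the change of coefficients, since invertible matrices over $\mathbb F_p$ stay invertible over $\Lambda$.

For a given user $i$, let $x$ list the inputs $C_t^{(h)}$ with $t<L$ and $h\ne i$. Let $\rho$ list all other sources, and let $V_i(x,\rho)$ be the final view.

**Lemma 1.** Suppose the views of user $i$ on compatible inputs are within distance $\epsilon$. For uniform $\rho$ and any $x,x'$, the variables $V_i(x,\rho)$ and $V_i(x',\rho)$ are within distance $\epsilon$.

*Proof:* Choose $h\in\{1,2\}\setminus\{i\}$. When $x$ is replaced by $x'$, shift $C_L^{(h)}$ so that $S_L$ is unchanged. This is a bijection on the input part of $\rho$, and it pairs compatible assignments. Average over these pairs. $\square$

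### D. Main Problem

The conventional protocol lets the degree grow until it approaches $N$ and then reduces it. It advances by about $\log N$ steps of (1) per round. We ask:

- Can a different encoding, with unlimited local computation, advance by more than $O(\log s)$ steps per round?

### E. This Work

Think of the matrix indices as points on a line. Each squaring in (1) doubles the distance spanned by the nonzero entries. In contrast, if all matrices seen by a user are block diagonal across some point, nothing the user computes can span that point.

Privacy lets us choose the sources so that each user's view has many such break points, while the iteration still propagates along the whole line. We do this for one round at a time. The spacing between break points grows by only a factor $s^{O(1)}$ per round, so $R$ rounds span a distance of at most $s^{O(R)}$. We call this construction *layered blinding*.

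## IV. Layered Blinding

This section proves the bound for an abstraction of a protocol. Throughout, let

$$\eta=\frac1{4N(R+1)},\qquad \delta=\lceil\log(384s^5)\rceil\le5\log s+10 .$$

### A. Interval Systems

Let $\mathbb F$ be algebraically closed, let $\nu\ge1$, and let $\mathcal U\supseteq M_\nu(\mathbb F)$ be a vector space of dimension at most $2\nu^2$. We call the integers *sites*. *Gap* $c$ lies between sites $c$ and $c+1$. An interval $[a,b]$ has length $b-a$, and it *crosses* $c$ if $a\le c<b$.

A *configuration* assigns a *coefficient* $u[a,b]\in\mathcal U$ to each source $u$ and all $a<b$. An *interval system* extends this assignment to each message $m$, and to the output, by a rule

$$m[a,b]=\sum_{k\ge1}\ \sum_{a=a_0<\dots<a_k=b}\ \sum_{u_1,\dots,u_k}\phi_{m,u_1,\dots,u_k}\big(u_1[a_0,a_1],\dots,u_k[a_{k-1},a_k]\big). \tag{2}$$

Here $u_1,\dots,u_k$ range over the view from which $m$ is computed, and the $\phi$ are fixed multilinear maps into $\mathcal U$.

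A user is *blind at $c$ through round $j$* if all coefficients crossing $c$ vanish in its view after round $j$. Rule (2) has three immediate consequences.

1. A coefficient $m[a,b]$ depends only on source coefficients inside $[a,b]$, in a translation-invariant way.
2. If a user is blind at $c$ through round $j$, then anything computed from that view has zero coefficients across $c$.
3. With the other source coefficients fixed, all coefficients crossing $c$ are linear in the source coefficients crossing $c$. Indeed, exactly one piece of each partition in (2) crosses $c$.

We require the inputs $C_t^{(h)}$ with $t<L$ to have coefficients in $M_\nu(\mathbb F)$. The system also gives each of them a fixed diagonal value in $M_\nu(\mathbb F)$. They thus become infinite block upper triangular matrices, and (1) defines $S_1,\dots,S_{L-1}$.

The *window* of width $w$ at $c$ consists of the $w^2$ intervals with $c-w<a\le c<b\le c+w$. For $t<L$, a *$t$-patch* assigns source coefficients on this window, with zero assigned to every input whose index is neither $t$ nor $L$. Its coefficients for $C_t$ form a matrix in $M_{w\nu}(\mathbb F)$, called the *link*.

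The following conditions express correctness and privacy.

**(H1)** If $b-a<2^L$, the coefficient of the output on $[a,b]$ is

$$(S_{L-1}^2)[a,b]+C_L^{(1)}[a,b]+C_L^{(2)}[a,b].$$

**(H2)** Fix a user $i$, an index $t<L$, a width $w\le2^{L-1}$, and a configuration whose sources vanish across $c$. Consider the $t$-patches under which the final view of user $i$ vanishes on the window. Their links form a subspace of codimension at most $\eta w^2\nu^2/2$.

### B. Motivating Example

Suppose user $i$ holds the Shamir share $C+\alpha_iU$. Give $C$ coefficient $1$ on every interval $[c,c+1]$. Give $U$ coefficient $-1/\alpha_i$ there when $c\equiv i\pmod N$. Set all other coefficients to zero.

User $i$ is now blind at every $N$th gap. No function it computes has a nonzero coefficient of length $N$, whereas $C^N$ has one. Thus $C^N$ is not a sum of local results, which recovers the usual degree limit.

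In later rounds, messages have longer coefficients. A patch that clears a user's view on a window may then create nonzero coefficients outside it. We will confine these to a thin boundary and remove them by using the freedom in the link.

### C. The Construction

We need the following fact, proved in the Appendix.

**Lemma 2.** Let $N\ge2$, and let $\mathcal K_1,\dots,\mathcal K_N\subseteq M_d(\mathbb F)$ be subspaces of codimension at most $\kappa$. If $\Phi\in M_d(\mathbb F)$ has rank $q\ge1$, there are $M_i\in\mathcal K_i$ such that $\Phi M_1\Phi M_2\cdots\Phi M_N$ has at least $q-N\kappa/q$ nonzero eigenvalues.

Divide the sites into *cells* $(kw,(k+1)w]$. A block upper triangular matrix is *$w$-bidiagonal* if it joins only sites in the same cell or in consecutive cells. Its *transfer matrices* are the $w\nu\times w\nu$ blocks between consecutive cells.

**Proposition 1.** If an interval system satisfies (H1) and (H2), then $L\le(R+2)\delta$.

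*Proof:* Suppose $L>(R+2)\delta$. Put

$$w_j=2^{j\delta},\qquad P_j=4Nw_j,\qquad t_j=1+j\delta,\qquad \beta_j=1-\frac{j}{2(R+1)} .$$

For $j=0,\dots,R+1$ we construct a configuration with these properties.

- **(A)** If $j\ge1$, each user is blind through round $j-1$ at one of any $P_j$ consecutive gaps.
- **(B)** $S_{t_j}$ is $w_j$-bidiagonal. Every product of consecutive transfer matrices has rank at least $\beta_jw_j\nu$.
- **(C)** Inputs with index $t_j<t<L$ have zero coefficients.

For $j=0$, set $C_1^{(1)}[a,a+1]=I_\nu$ for every $a$, and set all other source coefficients to zero.

Now assume configuration $j\le R$ has been built. Write $w=w_{j+1}$, $P=P_j$ and $H=RP$. Since $2^\delta\ge192sN^2R(R+1)$,

$$H\le w,\qquad 6sH/w\le\eta/2. \tag{3}$$

*(Squaring)* By (C), the next $\delta$ steps of (1) square the matrix and add only diagonal terms. Hence $S_{t_{j+1}}$ spans at most $2^\delta$ old cells. Its blocks at that distance are products of $2^\delta$ consecutive old transfer matrices.

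It follows that $S_{t_{j+1}}$ is $w$-bidiagonal. Each new transfer matrix is block lower triangular, with those products on its diagonal. A product of consecutive new transfer matrices has the same form, and its $2^\delta$ diagonal blocks are again products of consecutive old ones. By (B), its rank is at least $\beta_jw\nu$. Let $\Phi$ be the product of the three new transfer matrices within $(0,4w]$.

*(Copying)* Tile the line with translates of configuration $j$ restricted to $(0,4w]$. Call these translates *segments*, and the gaps between them *junctions*. Initially no source coefficient crosses a junction. Assign the junctions cyclically to users $1,\dots,N$. We will place a $t_{j+1}$-patch of width $w$ at each junction.

*(Confinement)* We claim that, for any choice of patches and any $r\le j$, a nonzero coefficient that crosses a junction $c$ and occurs in a view after round $r$ satisfies

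$$c-w-rP<a,\qquad b\le c+w+rP. \tag{4}$$

For $r=0$ this is the definition of a patch. For $r\ge1$, consider a nonzero term of (2) for a message of round $r$. One piece $[a',b']$ crosses $c$, and by induction $b'\le c+w+(r-1)P$.

Suppose $b\ge b'+P$. The gaps $b',\dots,b'+P-1$ lie strictly between $c$ and $c+2w$. By (A), one of them, say $g$, is the translate of a gap where the sender was blind through round $j-1$.

Consider the piece covering $g$. It starts to the right of $c$ and before $c+2w$. By induction it cannot cross the next junction, which is $c+4w$. It therefore lies within one segment, where all coefficients agree with configuration $j$. So this piece is zero, a contradiction.

Thus $b<b'+P$. The same argument on the left gives $a>a'-P$, proving (4).

*(Blinding)* Let $c$ be assigned to user $i$. By (4), the coefficients across $c$ in that user's view after round $j$ vanish outside the window of width $w+H\le2w$. Intervals in this window contain no other junction. Their coefficients are therefore linear functions of the patch at $c$ alone.

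Start with the patches supplied by (H2), which clear the window of width $w$. At most $(w+H)^2-w^2\le3wH$ intervals remain. On these, the user's own sources are already zero, and it has received at most $s$ messages. Clearing them imposes at most

$$3wH\cdot s\cdot2\nu^2\le\eta w^2\nu^2/2$$

linear conditions, by (3).

Hence there is a space $\mathcal K_i$ of links, of codimension at most $\eta w^2\nu^2$, each of which belongs to a patch that blinds user $i$ at $c$ through round $j$. This holds whatever patches are used at the other junctions.

*(Propagation)* Apply Lemma 2 to $\Phi$ and $\mathcal K_1,\dots,\mathcal K_N$. Since $\operatorname{rank}\Phi\ge\beta_jw\nu\ge w\nu/2$, we obtain links for which $\Psi=\Phi M_1\cdots\Phi M_N$ has at least

$$(\beta_j-2N\eta)w\nu=\beta_{j+1}w\nu$$

nonzero eigenvalues. Use the patch with link $M_i$ at every junction assigned to user $i$.

The new $S_{t_{j+1}}$ is unchanged within segments, and its transfer matrices at the junctions are the $M_i$. Every product of consecutive transfer matrices is a factor of a power of $\Psi$, so its rank is at least $\beta_{j+1}w\nu$. This proves (B). Each user is blind once in every $4Nw$ gaps, which proves (A). Property (C) is immediate.

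*(Conclusion)* Consider configuration $R+1$. By (A), the output and both matrices $C_L^{(h)}$ have zero coefficients at all lengths at least $P_{R+1}$.

By (B) and (C), $S_{L-1}^2$ has a nonzero block joining cells at distance $2^{L-t_{R+1}}\ge2^\delta$. A nonzero coefficient in this block has length greater than $(2^\delta-1)w_{R+1}\ge P_{R+1}$. Its length is less than $2^{L-1}+w_{R+1}\le2^L$. This contradicts (H1). $\square$

## V. From Private Protocols to Interval Systems

### A. Ring Protocols

The configurations above are highly special, while statistical privacy describes typical executions. We connect the two by making each site a large generic matrix.

**Lemma 3.** A secure ring protocol for (1) gives an interval system satisfying (H1) and (H2).

*Proof:* Fix $n_0$ such that security holds for all $n\ge n_0$. For such $n$, the protocol defines rational maps over $\mathbb Q$ in the matrix entries. Its output equals $S_L$ identically. Otherwise the Schwartz–Zippel lemma would make it fail with probability tending to one on uniform sources, as $p$ grows.

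*(Generic privacy)* Work over $\mathbb C$. Let $r_i(n)$ be the generic rank of the derivative $\partial_\rho V_i$. We claim that the full derivative $\partial_{x,\rho}V_i$ has the same generic rank.

Suppose its rank is larger. Choose an integer point $x_0$ for which the protocol is defined at generic $\rho$. The image of $V_i(x_0,\cdot)$ has smaller dimension than the image of $V_i$. Hence some polynomial $F$ over $\mathbb Q$ satisfies $F(V_i(x_0,\cdot))\equiv0$ but $F\circ V_i\not\equiv0$.

Choose an integer point $x_1$ at which $F(V_i(x_1,\cdot))$ is defined and nonzero. Modulo large primes, the test $F=0$ distinguishes $x_0$ from $x_1$ with advantage tending to one. This contradicts Lemma 1 and proves the claim.

*(Choice of sites)* Let $r_i^*=\sup_{n\ge n_0}r_i(n)/n^2$. This is finite, because the view contains a fixed number of matrices. At a point $I_k\otimes\xi$, the derivative is a direct sum of $k^2$ copies of the derivative at $\xi$. Hence $r_i(kn)\ge k^2r_i(n)$. By taking a common multiple, we find one $\nu\ge n_0$ with

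$$r_i(\nu)\ge(r_i^*-\eta/8)\nu^2\qquad\text{for all }i. \tag{5}$$

Choose values $\xi$ for the sources in $M_\nu(\mathbb C)$ at which the protocol is defined and all ranks $r_i(\nu)$ are attained.

Put $\mathcal U=M_\nu(\mathbb C)$. On any finite run of sites, read a configuration as a list of block upper triangular matrices with diagonal blocks $\xi$. All required inverses exist. Rule (2) follows from block multiplication and the finite expansion

$$(D+U)^{-1}=\sum_{k\ge0}(-D^{-1}U)^kD^{-1},$$

where $D$ is block diagonal and $U$ is strictly block upper triangular. Correctness gives (H1).

*(Privacy on a window)* Restrict the configuration in (H2) to the $2w$ sites around $c$. It is a direct sum $\zeta=\zeta_-\oplus\zeta_+$. The derivative at $\zeta$ acts separately on the four $w\nu\times w\nu$ quadrants. Its action on the upper right quadrant is exactly the linear map from patches to the view on the window.

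Conjugating by a diagonal matrix scales the block at $[a,b]$ by $\tau^{b-a}$ and preserves the rank on each quadrant. As $\tau\to0$, the point tends to $I_{2w}\otimes\xi$. Rank cannot increase in a limit, so $\partial_\rho V_i$ has rank at least $w^2r_i(\nu)$ on each quadrant at $\zeta$.

By generic privacy, the full derivative has total rank at most $4w^2\nu^2r_i^*$. On the upper right quadrant, its rank therefore exceeds that of $\partial_\rho V_i$ by at most

$$4w^2\nu^2r_i^*-4w^2r_i(\nu)\le\eta w^2\nu^2/2,$$

using (5).

Place the link in $C_t^{(h)}$ for some $h\ne i$. On a subspace of at most this codimension, its effect on the view is cancelled by a change of $\rho$. That change leaves the inputs of user $i$ untouched, because they are part of the view. The result is a $t$-patch, which proves (H2). $\square$

### B. Symmetric Protocols

Operations such as traces do not respect block diagonal structure. For symmetric protocols we enforce (2) through sign symmetries instead.

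**Lemma 4.** If $n\ge2^{L+1}$, a secure symmetric protocol for (1) gives an interval system satisfying (H1) and (H2).

*Proof:* Take $\mathbb F=\overline{\mathbb F}_p$, $\nu=1$ and $\mathcal U=\mathbb F^2$, with $M_1(\mathbb F)$ as the first coordinate. All diagonal values are zero.

Group the indices into $m=n/2$ pairs, one for each site $a\in[m]$. Let $v_a$ have entries $1,-1$ on pair $a$ and zeros elsewhere. The matrices $E_{ab}=v_av_b^{\mathsf T}/2$ multiply as matrix units.

A configuration on $m$ consecutive sites has its values in some finite field $\mathbb K$. Set

$$\Lambda=\mathbb K[\varepsilon_1,\dots,\varepsilon_{m-1}]/(\varepsilon_1^2,\dots,\varepsilon_{m-1}^2).$$

Represent a source with coefficients $u[a,b]=(u_{ab},u'_{ab})$ by

$$\sum_{a<b}\varepsilon_a\cdots\varepsilon_{b-1}\,\big(u_{ab}E_{ab}+u'_{ab}E_{ba}\big). \tag{6}$$

*(Interval structure)* Let $\gamma_a$ swap the two indices in pair $a$ and negate $\varepsilon_{a-1}$ and $\varepsilon_a$, when these exist. Every matrix (6) is fixed by every $\gamma_a$. The maps of the protocol commute with $\gamma_a$, so all messages and the output are fixed as well.

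Consider the matrix multiplying a nonconstant monomial in such a message. The gaps in that monomial form one or more maximal runs. The matrix changes sign when we swap the pair at any endpoint of a run. An entry involves at most two pairs, and $p$ is odd. So the matrix is zero unless there is a single run $[a,b]$, in which case it lies in the span of $E_{ab}$ and $E_{ba}$.

Thus every message is a matrix of the form (6) plus a constant term. That term is its value at zero sources, and it is invariant under all permutations.

Expand the map defining a message about the constant terms of the sender's view. Since $\varepsilon_c^2=0$, the monomial $\varepsilon_a\cdots\varepsilon_{b-1}$ arises only from partitions of $[a,b]$ into consecutive intervals. Each partition contributes multilinearly. Permuting the pairs shows that the multilinear maps do not depend on the sites involved. This is (2). We extend it to all of $\mathbb Z$ by setting the maps with $k\ge m$ to zero. Since $m\ge2^L$, correctness gives (H1).

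*(Privacy at every point)* Write $\Lambda=\Lambda_0[\varepsilon_c]$, where $\Lambda_0$ omits $\varepsilon_c$. The configuration in (H2) is a point $(x_0,\rho_0)$ over $\Lambda_0$. Place any link in $C_t^{(h)}$ with $h\ne i$, enlarging $\mathbb K$ if needed. This changes $x_0$ to $x_0+\varepsilon_cx_1$.

Put $v=V_i(x_0,\rho_0)$. The number of $\rho$ over $\Lambda$ with $V_i(x_0+\varepsilon_cx_1,\rho)=v$ is

$$\sum_{\rho'\,:\,V_i(x_0,\rho')=v}\#\big\{\rho_1:\ \partial_\rho V_i(x_0,\rho')\rho_1=-\partial_xV_i(x_0,\rho')x_1\big\}, \tag{7}$$

where $\rho'$ and $\rho_1$ range over $\Lambda_0$. Each summand is either zero or the size of a kernel. For $x_1=0$, every summand takes the latter value. Lemma 1 says that (7) does not depend on $x_1$. Hence no summand is zero, and in particular there is a solution for $\rho'=\rho_0$.

These solutions $\varepsilon_c\rho_1$ form an affine space over $\mathbb K$ that is preserved by the $\gamma_a$. The $\gamma_a$ generate a group whose order is a power of two, so averaging gives a fixed solution. By the argument above, it has the form (6), with coefficients only across $c$. It leaves the inputs of user $i$ untouched, since they are part of the view.

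Discarding its coefficients outside the window does not affect the view on the window. Every link therefore occurs in a suitable patch, which proves (H2). $\square$

## VI. Iterated Squaring by Neural Network Training

Consider the network of [1] with one hidden layer, square activation and squared error loss. On a minibatch $(\hat X,\hat Y)$, with step size $\mu\in\mathbb F_p\setminus\{0\}$, training computes

$$\hat Z=W_1\hat X,\qquad \hat E=2\big(W_2(\hat Z\odot\hat Z)-\hat Y\big),$$

and makes the simultaneous updates

$$W_1\leftarrow W_1-2\mu\big(\hat Z\odot W_2^{\mathsf T}\hat E\big)\hat X^{\mathsf T},\qquad W_2\leftarrow W_2-\mu\hat E(\hat Z\odot\hat Z)^{\mathsf T}. \tag{8}$$

**Lemma 5.** Let the layer widths be $14n$, $4n$ and $3n$. There are a public initial model and $12L$ minibatches of $12n$ samples with the following properties, over every commutative $\mathbb F_p$-algebra. Each minibatch is public or is a symmetric polynomial function of the inputs of one user. The final model depends only on $S_L$ and contains it as a block.

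*Proof:* *(Removing the activation)* Use models and minibatches of the form

$$W_1=\begin{bmatrix}A&I\\-A&I\end{bmatrix},\quad W_2=\begin{bmatrix}Q^{\mathsf T}&-Q^{\mathsf T}\end{bmatrix},\quad \hat X=\begin{bmatrix}X&-X\\\mathbf 1&\mathbf 1\end{bmatrix},\quad \hat Y=\begin{bmatrix}4Y&-4Y\end{bmatrix}.$$

Here $A$ is $2n\times12n$, $Q$ is $2n\times3n$, and $X,Y$ have $6n$ columns. Put $Z=AX$, $G=Q(Q^{\mathsf T}Z-Y)$ and $\lambda=32\mu$.

Substitute into (8) and use $(z+1)^2-(z-1)^2=4z$. The blocks $I$ change by $-\lambda(Z\odot G)\mathbf 1^{\mathsf T}$. If $Z\odot G=0$, the form of the model is preserved and

$$A\leftarrow A-\lambda GX^{\mathsf T},\qquad Q\leftarrow Q-\lambda Z(Z^{\mathsf T}Q-Y^{\mathsf T}). \tag{9}$$

*(Registers)* Every element of $\mathbb F_p$ is a sum of two squares. Choose $\alpha^2+\beta^2=-1$, and set

$$u=(\alpha,\beta,1)^{\mathsf T}\otimes I_n,\qquad u^*=(0,0,1)^{\mathsf T}\otimes I_n .$$

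Then $u^{\mathsf T}u=0$ and $u^{\mathsf T}u^*=I_n$. For $k\in[4]$, let $u_k$ and $u_k^*$ be the $12n\times n$ matrices that contain $u$ and $u^*$ in the $k$th of four positions, with zeros elsewhere. We maintain

$$A=\sum_{k=1}^4A_ku_k^{\mathsf T},\qquad Q=Bu^{\mathsf T},$$

with $2n\times n$ registers $A_1,\dots,A_4,B$. There are two kinds of training steps. Unused columns of $X$ and $Y$ are zero.

First, take $X=u_k$ and $Y=\pm\lambda^{-1}u^*$. Then $Z=0$, and (9) performs $A_k\leftarrow A_k\pm B$.

Second, take a block of $n$ columns with $X=\theta\sum_kc_ku_k^*$ and $Y=\lambda^{-1}uD^{\mathsf T}$, where $\theta,c_k$ are scalars and $D$ is any $n\times n$ matrix. Then $G=0$. With $F=\sum_kc_kA_k$, the block adds $-\lambda\theta^2FF^{\mathsf T}B+\theta FD$ to $B$.

Contributions of blocks add. Use three blocks with $\theta=\theta_1,\theta_2,1$, and put $D=0$ in the first two. This performs

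$$B\leftarrow B+\tau FF^{\mathsf T}B+FD$$

for any $\tau\in\mathbb F_p$. Six blocks, with $F=A_k\pm A_l$ and $\tau=\pm1/2$, perform $B\leftarrow B+(A_kA_l^{\mathsf T}+A_lA_k^{\mathsf T})B$.

*(Program)* Let $e_1,e_2$ be the two block columns of $I_{2n}$. Keep $A_1=e_1$ and $A_2=e_2$, and start the other registers at zero. Suppose $A_3=e_1S$ and $A_4=B=0$, where $S=S_{t-1}$. Run these twelve steps.

| Step | Operation | Result |
|---|---|---|
| 1 | $B\leftarrow B+A_3$ | $B=e_1S$ |
| 2 | $B\leftarrow B+(A_1A_2^{\mathsf T}+A_2A_1^{\mathsf T})B$ | $B=e_1S+e_2S$ |
| 3 | $B\leftarrow B-A_3$ | $B=e_2S$ |
| 4 | $B\leftarrow B+(A_3A_2^{\mathsf T}+A_2A_3^{\mathsf T})B$ | $B=e_1S^2+e_2S$ |
| 5 | $B\leftarrow B-A_2A_2^{\mathsf T}B$ | $B=e_1S^2$ |
| 6, 7 | $B\leftarrow B+A_1C_t^{(h)}$ for $h=1,2$ | $B=e_1S_t$ |
| 8 | $A_4\leftarrow A_4+B$ | $A_4=e_1S_t$ |
| 9 | $B\leftarrow B-A_1A_1^{\mathsf T}B$ | $B=0$ |
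| 10 | $B\leftarrow B+A_3$ | $B=e_1S$ |
| 11 | $A_3\leftarrow A_3-B$ | $A_3=0$ |
| 12 | $B\leftarrow B-A_1A_1^{\mathsf T}B$ | $B=0$ |

Exchange the roles of $A_3$ and $A_4$ and repeat. Only steps 6 and 7 use private data, and every intermediate value is erased. $\square$

## VII. Theoretical Analysis

We now state the main results.

**Theorem 1 (Ring Protocols).** Every secure ring protocol for (1), with $R$ rounds and size $s$, satisfies

$$R\ \ge\ \frac{L}{5\log s+10}-2. \tag{10}$$

Equivalently, $s\ge2^{L/(5(R+2))-2}$.

*Proof:* Combine Lemma 3 with Proposition 1. $\square$

Thus a ring circuit with $O(L)$ gates needs $2^{\Omega(L)}$ messages in any constant number of rounds. With polynomial communication it needs $\Omega(L/\log L)$ rounds. Without privacy, one round and $L$ messages suffice.

**Theorem 2 (Symmetric Protocols).** If $n\ge2^{L+1}$, every secure symmetric protocol for (1) satisfies (10).

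*Proof:* Combine Lemma 4 with Proposition 1. $\square$

This theorem concerns a single dimension $n$, on which the protocol may depend. Taking $L=\lfloor\log n\rfloor-1$ gives a task with $O(n^2\log n)$ input symbols. For fixed $R$, it requires $n^{2+\Omega(1/R)}$ communicated symbols.

For training, let the layer widths be multiples of $n$ that are at least $14n$, $4n$ and $3n$. In each of $J$ steps, every user contributes a fixed number of fresh samples. This number is a multiple of $n$ and is at least $12n$. The inputs are the samples, and the output is the final model.

**Theorem 3 (Neural Network Training).** There is a public initial model for which every secure symmetric protocol for $J$ steps of (8) satisfies

$$R\ \ge\ \frac{\min\{\lfloor J/12\rfloor,\ \lfloor\log n\rfloor-1\}}{5\log s+10}-2 .$$

*Proof:* Let $L$ be the numerator, which we may assume is positive. Use the instance of Lemma 5, giving each private minibatch to the user on whose inputs it depends. Fill unused samples and steps with zeros, and pad the model and the samples with zero coordinates. By (8), this padding has no effect.

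Each user forms its data locally by symmetric maps. The final model and $S_L$ determine each other. We therefore obtain a secure symmetric protocol for (1) with the same rounds and size, and Theorem 2 applies. $\square$

When run from a public initial model, CLOVER uses linear combinations, products, transposes and Hadamard products of blocks, so it is symmetric. For one hidden layer and dimensions that are $\operatorname{poly}(N)$ multiples of $n$, it has $O(J)$ rounds and size $\operatorname{poly}(N,J)$. For large $n$, Theorem 3 shows that every secure symmetric protocol of polynomial size needs $\Omega(J/\log(NJ))$ rounds.

The matching upper bound is classical [3], [4].

**Theorem 4 (Tightness).** For $k,T\ge1$ and $N=2^kT+1$, there is a ring protocol for (1) that is perfectly private against $T$ colluding users whenever $p>N$. It has at most $\lceil L/k\rceil+2$ rounds and size $O(LN^2)$. Consequently, for sufficiently large $s\ge L^2$, the least number of rounds of a secure ring protocol of size at most $s$ is $\Theta(1+L/\log s)$.

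*Proof:* Share the inputs with Shamir polynomials of degree $T$. Each user applies $k$ steps of (1) to its shares, which gives degree at most $2^kT<N$. The users then reshare their results and take the Lagrange combination, returning to degree $T$ in one round. Repeat, and open the final sharing. Correctness and privacy are those of [3], [4], applied entrywise.

For the last statement, take $T=1$ and $2^k=\Theta(s^{1/4})$ with a small enough constant, and compare with Theorem 1. $\square$

## VIII. Discussion

Some restriction on protocols is to be expected. Polynomial-size Boolean formulas have efficient constant-round protocols [6], [8]. An unrestricted superpolynomial bound for polynomial-size circuits would therefore separate circuits from formulas. Our results do not settle the Boolean question, or the question for circuits over a black-box commutative field.

The two protocol classes make different assumptions. Theorem 1 needs only statistical security over matrices with entries in prime fields, but it permits only ring operations. Theorem 2 permits all symmetric polynomial maps, but it needs perfect security over algebras with nilpotent elements. Neither covers branching on the bits of a field element, as used in some truncation protocols.

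The hard instances are wide, with dimension exponential in $L$. Theorem 3 is an asymptotic, worst-case statement about finite-field minibatch training from a prescribed initial model. It gives no useful numerical bound at the widths tested in [1], and it does not determine the dependence on the number of hidden layers.

## IX. Conclusion and Future Directions

For ring protocols and symmetric protocols, privacy limits the progress of an iterative matrix computation to $O(\log s)$ multiplicative levels per round. No choice of encoding and no amount of local computation avoids this limit, and periodic degree reduction attains it.

Three questions remain. The first is whether the bound survives when the messages of the dealer are not counted. The second is whether alternating matrix products with entrywise activations forces a further factor proportional to the number of layers. The third is whether protocols that break the symmetry between indices can do substantially better.

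## Appendix: Proof of Lemma 2

Factor $\Phi=UV$, where $U$ is $d\times q$ and $V$ is $q\times d$. The map $M\mapsto VMU$ is onto $M_q(\mathbb F)$, so the image of each $\mathcal K_i$ has codimension at most $\kappa$. The products $\prod_i(\Phi M_i)$ and $\prod_i(VM_iU)$ have the same nonzero eigenvalues. We may therefore assume $d=q$ and $\Phi=I$.

Let $\omega_i=q^i$ for $i\in[N]$, and let $\omega_0=\omega_N$. In $\mathcal K_i$, give position $(a,b)\in[q]^2$ the weight $a\omega_{i-1}-b\omega_i$. These weights are distinct because $N\ge2$. Call a position *leading* if it is the nonzero position of least weight in some member of $\mathcal K_i$. By Gaussian elimination, all but at most $\kappa$ positions are leading.

Choose independent uniform permutations $\pi_1,\dots,\pi_N$ of $[q]$, and put $\pi_0=\pi_N$. Call $\ell\in[q]$ *good* if $(\pi_{i-1}(\ell),\pi_i(\ell))$ is leading in $\mathcal K_i$ for every $i$. Each $\ell$ fails with probability at most $N\kappa/q^2$. Hence we can fix permutations with $g\ge q-N\kappa/q$ good indices.

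For each $i$ and each good $\ell$, choose $B_{i,\ell}\in\mathcal K_i$ with that leading position and with entry $1$ there. Let $\sigma_{i,\ell}$ be the weight of the position. For $\tau\ne0$, define

$$M_i(\tau)=\sum_{\ell\text{ good}}\tau^{-\sigma_{i,\ell}}B_{i,\ell}\in\mathcal K_i,\qquad D_i=\operatorname{diag}(\tau^{a\omega_i})_{a\in[q]} .$$

The entries of $D_{i-1}M_i(\tau)D_i^{-1}$ are polynomials in $\tau$. At $\tau=0$, this matrix has ones at the chosen positions and zeros elsewhere. The product over $i$ at $\tau=0$ is therefore a diagonal matrix with exactly $g$ ones.

The coefficient of $z^{q-g}$ in the characteristic polynomial of this product is a polynomial in $\tau$ that is nonzero at $0$. Since $\mathbb F$ is infinite, it is nonzero at some $\tau\ne0$. For that $\tau$, the product is conjugate to $M_1(\tau)\cdots M_N(\tau)$, which thus has at least $g$ nonzero eigenvalues. $\square$
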